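\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newenvironment{definition}[1][Definition.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{On the promises that make Monotone NAE-3SAT and the Triangle-Free Cut problem easy.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we classify the colourability promises that make Monotone NAE-3SAT easy. Fix a $2$-colourable $3$-uniform hypergraph $A$, and consider formulas whose clause hypergraph has a homomorphism to $A$. If every non-empty induced subhypergraph of $A$ has a non-zero vertex weighting that sums to zero on each edge, then Gaussian elimination finds a not-all-equal assignment. We show that for every other $A$ the task is NP-hard. The proof is a reduction from $2$-to-$1$ games with perfect completeness, whose NP-hardness we take from a 2026 preprint of OpenAI. We also obtain the corresponding classification for finding a triangle-free cut in an $H$-colourable graph.
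\end{abstract}

\section{Introduction}

Monotone NAE-3SAT, or $2$-colouring of $3$-uniform hypergraphs, is one of the basic NP-complete problems \cite{Schaefer}. Jain \cite{Jain} showed that it stays NP-complete when the graph of variables sharing a clause is $5$-colourable, and proved the same for the Triangle-Free Cut problem. When the graph is $3$- or $4$-colourable a solution always exists, and Jain asked how hard it is to find one. Behind this lies a general question: which colourability promises help in solving NAE-3SAT? In the language of promise constraint satisfaction \cite{BBKO}, it asks for the complexity of $\mathrm{PCSP}(A,\mathrm{NAE})$ for every $3$-uniform hypergraph $A$.

Several cases have been studied. The promise of $3$-colourability makes the problem easy \cite{McDiarmid}, and so does that of 1-in-3 satisfiability \cite{BG21}. Brakensiek and Guruswami \cite{BG16} conjectured that $4$-colourability does not. Ciardo, Kozik, Krokhin, Nakajima and \v{Z}ivn\'y \cite{Broken} treated promises in which every triple has a repeated entry. Nakajima, Verwimp and \v{Z}ivn\'y \cite{NVZ} studied promises given by equations over Abelian groups, allowing more than two output colours. The closest hardness theorem is due to Banakh, Barsukov and Nakajima \cite{BBN}. Assuming the Rich $2$-to-$1$ Conjecture \cite{Rich}, it covers every symmetric promise that is \emph{reconfigurable}, meaning that any two of its tuples are connected by changes of single entries. This includes $4$-colourability. They report that a recent preprint (their reference 43) claims the same theorem without the conjecture. Reconfigurability says nothing about a hypergraph in which any two edges share at most one vertex.

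We answer the question for every $A$. There is a simple algorithm, which goes back to an argument of Seymour \cite{Seymour}: find a non-zero weighting that sums to zero on each clause, set the variables of non-zero weight according to their signs, and repeat on the rest. We show that \emph{whenever this algorithm fails on $A$ itself, solving $A$-colourable instances is NP-hard} (Theorem \ref{main}). So, unless P${}={}$NP, this one algorithm exploits every useful promise of this kind. The hardness proof uses the recent theorem on $2$-to-$1$ games with perfect completeness \cite{OpenAI}, stated below as Fact \ref{games}. It needs no richness assumption.

We also classify the graphs $H$ for which a triangle-free cut of an $H$-colourable graph can be found efficiently (Theorem \ref{cut}). The cases $H=K_3$ and $H=K_4$ are Jain's questions, and our answers there agree with the work just described. The new result is the complete classification.

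\section{Preliminaries}

In this section we define the two problems, settle their easy cases, and state the results that we use.

\subsection{$A$-colourable Monotone NAE-3SAT}

Hypergraphs are finite and $3$-uniform. We identify a monotone formula with the hypergraph $X$ of its clauses, so that a not-all-equal assignment is a $2$-colouring of $X$ with no monochromatic edge. We call $X$ \emph{$A$-colourable} if some map from its vertices to those of $A$ takes every edge onto an edge.

\begin{definition}
The {\bf $A$-colourable Monotone NAE-3SAT search problem}, for a fixed $2$-colourable hypergraph $A$: {\it Given an $A$-colourable hypergraph $X$, but not its $A$-colouring, find a $2$-colouring of $X$.}
\end{definition}

\begin{definition}
A {\bf null vector} of a hypergraph is a real function on its vertices that sums to zero on every edge. The hypergraph is {\bf singular} if it has a non-zero null vector. It is {\bf hereditarily singular} if all its non-empty induced subhypergraphs are singular.
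\end{definition}

Having no non-zero null vector is the symmetric form of the condition of having no embedding into $\mathbb Z$, used by Bhangale, Khot and Minzer \cite{BKM}.

\begin{lem}\label{easy}
Hereditarily singular hypergraphs can be recognised and $2$-coloured in polynomial time. If $A$ is hereditarily singular, so is every $A$-colourable hypergraph.
\end{lem}

\begin{proof}
Find a non-zero rational null vector, colour its support by sign, and repeat on the subhypergraph induced by the uncoloured vertices. An edge receives both colours in the first round that touches it. If the procedure gets stuck, it has found a non-singular induced subhypergraph. If it finishes, then for any non-empty vertex set $U$, the first null vector whose support meets $U$ shows that $U$ induces a singular hypergraph.

If $h$ is an $A$-colouring of $X$ and $\sigma$ is a non-zero null vector of $A[h(U)]$, then $\sigma\circ h$ is a non-zero null vector of $X[U]$.
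\end{proof}

\subsection{Triangle-Free Cut}

A \emph{triangle-free cut} of a graph is a partition of its vertices into two parts, neither of which contains a triangle. It does no harm to allow an empty part. A graph is \emph{$H$-colourable} if it has a homomorphism to the graph $H$. Write $\mathcal T(H)$ for the hypergraph of triangles of $H$.

\begin{definition}
The {\bf $H$-colourable Triangle-Free Cut search problem}, for a fixed graph $H$ that has a triangle-free cut: {\it Given an $H$-colourable graph, find a triangle-free cut of it.}
\end{definition}

\subsection{Games}

A \emph{$2$-to-$1$ game} is a multiset of constraints $(u,v,\pi)$. Here $u$ is a left question, $v$ is a right question, and $\pi$ maps the labels of $u$ to the labels of $v$, with exactly two preimages for each label. A labelling $\ell$ satisfies the constraint if $\pi(\ell(u))=\ell(v)$. The \emph{value} is the largest fraction of constraints satisfied by a labelling.

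\begin{fact}[{\cite{OpenAI}}]\label{games}
For every rational $\delta\in(0,1)$ there is a polynomial-time reduction from 3SAT to $2$-to-$1$ games, with label sets depending only on $\delta$, that sends satisfiable formulas to games of value $1$ and unsatisfiable formulas to games of value at most $\delta$.
\end{fact}

For any fixed $m$ we may also require the game to be \emph{$m$-smooth}, in the manner of Khot \cite{Khot}. This means that, given the left question and two distinct labels $s,s'$, a random constraint has $\pi(s)=\pi(s')$ with probability at most $1/m$. To arrange it, sample $m$ independent constraints $(u_j,v_j,\pi_j)$ and a random index $i$. The left question is $(u_1,\dots,u_m)$. The right question consists of $i$ and the same tuple with $v_i$ in place of $u_i$. Labels are tuples, and the map applies $\pi_i$ in position $i$. Value $1$ is preserved, and fixing $i$ and the other $m-1$ constraints shows that the value does not increase.

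\subsection{Functions on product spaces}

The factors of our product spaces come from a fixed finite list of finite probability spaces, while the number of factors is unbounded. For a function $h$ with orthogonal (Efron--Stein) decomposition $\sum_S h_S$, put
\[
\Stab(h)=\sum_S 2^{-|S|}\|h_S\|^2,\qquad \Inf_s(h)=\sum_{S\ni s}2^{-|S|}\|h_S\|^2 .
\]
Norms of functions are $L^2$ norms. We have $\sum_s\Inf_s(h)\le\|h\|^2$. If $\max_s\Inf_s(h)\to0$ along a sequence, then the usual influences of degree at most $d$ tend to zero for every fixed $d$. In that case we say that $h$ has \emph{vanishing influences}.

The \emph{maximal correlation} of a pair of random variables is the supremum of the correlations between a function of the first and a function of the second. For finite spaces it is less than $1$ when the bipartite graph of the support is connected. A bound $\rho$ on it is preserved by independent products and by limits in distribution. In a product of such pairs, conditional expectation preserves the orthogonal decomposition and shrinks the norm of $h_S$ by a factor of at most $\rho^{|S|}$. See \cite{Mossel} for background.

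Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We use three known results, in qualitative form.

\begin{fact}[Invariance principle \cite{MOO}]\label{inv}
Expand a $[0,1]$-valued function as a multilinear polynomial in orthonormal bases of the factors. Multiply its part of degree $d$ by $(1-\gamma)^d$, where $\gamma>0$ is fixed, and substitute independent standard Gaussians for the variables. If the influences vanish, the $L^2$ distance between the result and its truncation to $[0,1]$ tends to zero.
\end{fact}

\begin{fact}[Borell \cite{Borell}, Mossel and Neeman \cite{MN}]\label{borell}
Let $\xi,\xi'$ be standard Gaussian vectors in $\R^d$ with $\Ex\,\xi_i\xi'_j=\frac12\delta_{ij}$. Let $G,G':\R^d\to[0,1]$ have means $\Phi(\theta)$ and $\Phi(\theta')$. Then
\[
\Ex\, G(\xi)G'(\xi')\le\Pr[\xi_1\le\theta,\ \xi_1'\le\theta'].
\]
If $\theta,\theta'$ stay bounded and the difference between the two sides tends to zero, then the norm of the degree-one part of $G$ is $\varphi(\theta)+o(1)$, uniformly in $d$.
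\end{fact}

For indicator functions, the second statement holds because \cite{MN} shows that the sets are within $o(1)$ of half-spaces. The general case follows by adding a Gaussian coordinate $\zeta$, replacing $G$ by the set where the fractional part of $N\zeta$ is less than $G$, doing the same for $G'$, and letting $N\to\infty$.

\begin{fact}[Mossel {\cite[Theorem 1.14 and Proposition 1.15]{Mossel}}]\label{mossel}
Let $(x_t,z_t)$ be independent pairs with maximal correlation at most $\rho<1$. Let $P(x)$ and $Q(z)$ take values in $[0,1]$, and suppose that $Q$ has vanishing influences. Then
\[
\Ex\,P(x)Q(z)\ge\Gamma_\rho(\Ex P,\Ex Q)-o(1).
\]
Here $\Gamma_\rho(\alpha,\beta)$ is the probability that two standard Gaussians of correlation $-\rho$ lie below $\Phi^{-1}(\alpha)$ and $\Phi^{-1}(\beta)$ respectively.
\end{fact}

The function $\Gamma_\rho$ is continuous, non-decreasing, and positive when $\alpha,\beta>0$.

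\section{NP-Hardness of $A$-colourable Monotone NAE-3SAT}

We prove the following theorem. Part (b) uses Fact \ref{games}.

\begin{thm}\label{main}
Let $A$ be a $2$-colourable $3$-uniform hypergraph.
\begin{enumerate}
\item[(a)] If $A$ is hereditarily singular, the $A$-colourable Monotone NAE-3SAT search problem can be solved in polynomial time.
\item[(b)] Otherwise it is NP-hard to distinguish $A$-colourable hypergraphs from hypergraphs that are not $2$-colourable. In particular, the search problem is NP-hard.
\end{enumerate}
\end{thm}

Part (a) is Lemma \ref{easy}. For (b), we pass to a component of a non-singular induced subhypergraph. So assume that $A=(V,E)$ is connected and has no non-zero null vector. Put $M=|E|$. A triple of vectors over $V$ is called an \emph{edge} if it forms an edge of $A$ in every coordinate.

We now construct the instance. From one 3SAT formula produce two smooth $2$-to-$1$ games, an \emph{outer} and an \emph{inner} one, with parameters to be chosen in Section \ref{sound}. Let $K(w)$ be the label set of an outer question $w$, and $I(u)$ that of an inner question $u$. Questions of both sides are included. The hypergraph $X$ has the vertices
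\[
(w,u,y),\qquad y\in V^{K(w)\times I(u)} .
\]
Suppose that $(w',u')$ equals $(w,u)$, or is obtained from it by moving from the left to the right question of a constraint in one of the games. Let $\pi:K(w)\times I(u)\to K(w')\times I(u')$ be the identity or the map induced by that constraint. Whenever $(x\circ\pi,y,z)$ is an edge, we add to $X$ the edge
\[
\{(w',u',x),\ (w,u,y),\ (w,u,z)\}.
\]
Its three vertices are distinct, and $X$ has polynomial size.

A $2$-colouring of $X$ gives a function $g^{w,u}:V^{K(w)\times I(u)}\to\{\pm1\}$ for each pair of questions. Each is a \emph{polymorphism}, that is, it is non-constant on every edge. Also $f=g^{w',u'}$ and $g=g^{w,u}$ are \emph{compatible along $\pi$}: the values $f(x),g(y),g(z)$ are not all equal when $(x\circ\pi,y,z)$ is an edge.

The two games have different roles. Suppose that the inner game has small value. We show that most of the functions, when each coordinate is confined to one edge or two meeting edges of $A$, are close to signs of linear forms built from null vectors of those edges. These local null vectors cannot be patched into a null vector of $A$. This forces the forms to concentrate on a few outer labels, and those labels solve the outer game. Decoding through influences follows \cite{DMR}, and the pattern of one query on the right and two on the left appears in \cite{OW}.

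\subsection{Satisfiability implies $A$-colourability}\label{complete}

If the formula is satisfiable, both games have labellings $\ell$ that satisfy all constraints. Then $(w,u,y)\mapsto y(\ell(w),\ell(u))$ is an $A$-colouring of $X$.

\subsection{The bowtie gadget}

A \emph{cell} is a triangle or a bowtie. A \emph{triangle} is an edge $e$ of $A$. A \emph{bowtie} $(e,e',p)$, where $e\ne e'$ and $p\in e\cap e'$, consists of disjoint copies of $e$ and $e'$ glued at $p$. It has five vertices and a natural map to $A$, which need not be injective.

The \emph{edge law} of a triangle is a uniformly random ordering $(x,y,z)$ of its vertices. For a bowtie we first choose $e$ with probability $2/3$ and $e'$ with probability $1/3$, and then order it at random. The \emph{vertex law} $\mu$ is the law of $x$. Every null vector of a cell has mean zero under $\mu$.

Consider the operator $\sigma\mapsto\Ex[\sigma(y)\mid x]$ on functions of mean zero. It multiplies null vectors by $-1/2$. In a bowtie there is one more dimension. It is spanned by a function that vanishes at $p$ and is constant on each of $e\setminus\{p\}$ and $e'\setminus\{p\}$, and has eigenvalue $1/2$. So the operator is $R/2$, where $R$ is an orthogonal involution whose $(-1)$-eigenspace consists of the null vectors.

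The next lemma lets us test a $2$-to-$1$ constraint without revealing, through $y$ or $z$ alone, which labels are paired.

\begin{lem}\label{merge}
Each cell has a \emph{merging law}, on tuples $(x;y^1,y^2;z^1,z^2)$ of its vertices, with the following properties.
\begin{enumerate}
\item[(a)] Both $(x,y^1,z^1)$ and $(x,y^2,z^2)$ are edges of the cell.
\item[(b)] The pair $(y^1,y^2)$ has law $\mu\times\mu$. The law of the tuple is unchanged by exchanging $y$ with $z$, or the superscript $1$ with $2$.
\item[(c)] The law of $x$ is a mixture of the uniform laws on the edges of the cell.
\item[(d)] The pairs $\big(x,(y^1,y^2)\big)$ and $(y^1,z^1)$ have maximal correlation less than $1$.
\end{enumerate}
\end{lem}

\begin{proof}
We need positive symmetric weights $\omega(a,b)$ on adjacent vertices, with $\sum_b\omega(a,b)=\mu(a)^2$. In a triangle take $\omega=1/18$. In a bowtie with $e=\{p,p_1,p_2\}$ and $e'=\{p,p_3,p_4\}$, the vertex law on $(p,p_1,p_2,p_3,p_4)$ is $(3,2,2,1,1)/9$. Take $81\omega$ to be $15/4$ on $pp_1$ and $pp_2$, to be $3/4$ on $pp_3$ and $pp_4$, and to be $1/4$ on $p_1p_2$ and $p_3p_4$.

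Sample $(y^1,y^2)$ from $\mu\times\mu$. If $y^1\ne y^2$, let $x$ be their unique common neighbour, and let $z^1,z^2$ complete the two edges. If $y^1=y^2=a$, put $z^1=z^2=b$ with probability $\omega(a,b)/\mu(a)^2$, and let $x$ complete the edge.

On unequal pairs, $(y^1,y^2)\mapsto(z^1,z^2)$ is an involution that preserves $\mu\times\mu$. Together with the symmetry of $\omega$, this gives (b). Part (c) is clear for a triangle. In a bowtie exactly one of $x,y^1,z^1$ is $p$, so $\Pr[x=p]=1/3$, and (c) follows from the symmetries $p_1\leftrightarrow p_2$ and $p_3\leftrightarrow p_4$. For (d), the pair $(y^1,y^2)=(a,a)$ occurs with every neighbour of $a$ as $x$, and with every neighbour of $a$ as $z^1$. The adjacency graph of the cell is connected and not bipartite, so both support graphs are connected.
\end{proof}

A \emph{frame} on a finite set $K$ is a tuple $C=(C_i)_{i\in K}$ of cells. Put $V(C)=\prod_iV(C_i)$. The edge, vertex and merging laws of $C$ are the products of those of its cells. A function $g$ on $V^{K\times I}$ gives a function $g_C$ on $V(C)^I$, which we regard as a product space with coordinates $s\in I$. A \emph{form} on this space is a function
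\[
L(y)=\sum_{i\in K}\sum_{s\in I}\sigma_{i,s}(y_{i,s}),\qquad\sigma_{i,s}\text{ a null vector of }C_i .
\]
Its \emph{mesh} is $\max_{i,s,a}|\sigma_{i,s}(a)|$. On every edge $(x,y,z)$ of $V(C)^I$ we have
\begin{equation}\label{zero}
L(x)+L(y)+L(z)=0 .
\end{equation}
We call $g_C$ \emph{$\varepsilon$-linear} if $\Pr[g_C\ne\sgn L]\le\varepsilon$ for some form $L$ of norm $1$ and mesh at most $\varepsilon$.

Several proofs below concern sequences of functions, with $K$ and $C$ fixed and $I$ varying. We suppress the index of the sequence and pass to subsequences freely. By the central limit theorem, forms of bounded norm and mesh $o(1)$ are jointly Gaussian in the limit, whenever their arguments are sampled independently over the coordinates.

\subsection{Small influences imply linearity}

\begin{lem}\label{rigid}
Let $g_1,g_2,g_3:V(C)^I\to\{\pm1\}$ have vanishing influences, with $\Pr[g_j=1]\to\Phi(\theta_j)$ for real numbers $\theta_j$. Suppose that $g_1(x),g_2(y),g_3(z)$ are never all equal on an edge. Then $\theta_1+\theta_2+\theta_3=0$, and there is a form $L$ of norm $1$ and mesh $o(1)$ such that
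\[
\Pr[g_j\ne\sgn(L+\theta_j)]\to0\qquad(j=1,2,3).
\]
Moreover $\|L-L_j\|\to0$, where $L_j$ is the degree-one part of $g_j$ in the coordinates $(i,s)$, scaled to norm $1$.
\end{lem}

\begin{proof}
Treat each $(i,s)$ as a coordinate. The influences still vanish. Apply Fact \ref{inv} to $(1+g_j)/2$, using eigenbases of $R$ and letting $\gamma\to0$ slowly. This gives $[0,1]$-valued functions $G_j$ on Gaussian space with the same means and degree-one parts, up to $o(1)$. Correlations between parts of degree $d$ are damped by $2^{-d}$, so for $(x,y)$ from the edge law,
\[
\Pr[g_j(x)=1,\ g_l(y)=-1]=\Ex\,G_j(\xi)\big(1-G_l(R\xi')\big)+o(1).
\]
Let $N_1,N_2,N_3$ be jointly Gaussian standard variables with sum zero, so that their correlations are $-1/2$. Fact \ref{borell} gives
\begin{equation}\label{six}
\Pr[g_j(x)=1,\ g_l(y)=-1]\le\Pr[N_j+\theta_j>0>N_l+\theta_l]+o(1).
\end{equation}
Sum over the six ordered pairs $j\ne l$. The left sides add up to $2$. The probabilities on the right add up to twice the probability that the $N_j+\theta_j$ do not all have the same sign. That probability is therefore $1$, which forces $\sum_j\theta_j=0$. It also follows that each inequality (\ref{six}) is asymptotically an equality.

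By the second part of Fact \ref{borell}, the degree-one part of $g_j$ has norm $2\varphi(\theta_j)+o(1)$. Hence the summands of $L_j$ are uniformly $o(1)$, and
\[
\Ex\,g_j(L_j+\theta_j)\to2\varphi(\theta_j)+\theta_j(2\Phi(\theta_j)-1)=\Ex|N_j+\theta_j|=\lim\Ex|L_j+\theta_j| .
\]
So $g_j=\sgn(L_j+\theta_j)$ with probability $1-o(1)$.

The probability on the right of (\ref{six}) is a strictly monotone function of the correlation of the two Gaussians. Equality therefore implies $\Ex\,L_j(x)L_l(y)\to-1/2$, that is, $\|L_j+RL_l\|\to0$ for all $j\ne l$. Thus $L_1,L_2,L_3$ are within $o(1)$ of one another and of the $(-1)$-eigenspace of $R$. Project $L_1$ onto that space and normalise to obtain $L$.
\end{proof}

\subsection{Compatibility without shared influences implies linearity}

Fix a frame $C$. In this subsection we drop the subscript $C$ from functions. For an assignment $a\in V(C)^J$ to a set $J$ of coordinates, $g_a$ denotes the restriction of $g$. Influences of $g$ refer to the vertex law, and influences of $f$ refer to the law of $x$ in the merging law.

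\begin{lem}\label{linear}
For every $\varepsilon>0$ there is $\kappa>0$ with the following property. Let $\pi:I\to I'$ be $2$-to-$1$, and let $g$ and $f$ be polymorphisms on $V^{K\times I}$ and $V^{K\times I'}$ that are compatible along $\pi$. Let $J\subseteq I$ be a set on which $\pi$ is injective, and put $\hat J=\pi^{-1}(\pi(J))$. Suppose that, for random $b\in V(C)^{\hat J}$,
\begin{enumerate}
\item[(i)] $\Ex_b\max_s\Inf_s(g_b)\le\kappa$;
\item[(ii)] $\Ex_b(\Ex g_b-\Ex g_{b|J})^2\le\kappa$;
\item[(iii)] $\sum_{t\in\pi(J)}\Inf_t(f)\le\kappa$.
\end{enumerate}
Then $g$ is $\varepsilon$-linear.
\end{lem}

\begin{proof}
Take a sequence of examples with $\kappa\to0$. It is enough to show that $g$ is $o(1)$-linear along a subsequence.

Sample $(x,y,z)$ by using the merging law independently on each fibre of $\pi$. Let $\rho<1$ bound the correlations in Lemma \ref{merge}(d). By Lemma \ref{merge}(c), $x$ is distributed as each of the three members of some random edge. So $f(x)$ takes each value with probability at least $1/3$.

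Let $F$ be the value of $f$ after the coordinates of $x$ in $\pi(J)$ have been resampled independently. Then
\[
|\Ex f(x)g(y)-\Ex Fg(y)|^2\le\sum_{S\cap\pi(J)\ne\emptyset}\rho^{2|S|}\|f_S\|^2=o(1)
\]
by (iii), and the same holds with $z$. The indicator that three signs $\alpha,\beta,\gamma$ are equal is $(1+\alpha\beta+\alpha\gamma+\beta\gamma)/4$. Compatibility therefore gives
\begin{equation}\label{F}
\Pr[F=g(y)=g(z)]=o(1).
\end{equation}
Note that $F$ is independent of everything sampled on the fibres over $\pi(J)$.

\medskip\noindent\emph{Step 1. The coordinates in $J$ almost never determine $g$.}
For $a\in V(C)^J$ let $m(a)=\Pr[g_a=1]$. We may assume that $(m(y_J),m(z_J))$ converges in distribution to a pair $(m_1,m_2)$. This pair is exchangeable. It has maximal correlation at most $\rho$, because $\pi$ is injective on $J$.

Condition on the fibres over $\pi(J)$. By (i) and (ii), with probability $1-o(1)$ the restriction of $g(z)$ has vanishing influences and equals $1$ with probability $m(z_J)+o(1)$. The same holds for $y$. Influences still vanish when each remaining fibre is treated as one coordinate. By Fact \ref{mossel}, the conditional probability that $F=g(y)=g(z)=1$ is then at least
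\[
\Gamma_\rho\big(1/3,m(z_J)\big)-\big(1-m(y_J)\big)-o(1).
\]
Using (\ref{F}), and repeating the argument for the value $-1$, we get almost surely
\[
1-m_1\ge\Gamma_\rho(1/3,m_2),\qquad m_1\ge\Gamma_\rho(1/3,1-m_2).
\]
The same holds with $m_1$ and $m_2$ exchanged. So $m_1=1$ if and only if $m_2=0$, and $m_1=0$ if and only if $m_2=1$. The function $\psi=\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}}$ thus satisfies $\psi(m_1)=-\psi(m_2)$. Since $\rho<1$, it follows that $\psi(m_1)=0$. Hence $0<m_1<1$ almost surely, and $\theta(a)=\Phi^{-1}(m(a))$ is bounded in probability.

\medskip\noindent\emph{Step 2. The function $g$ is the sign of a form plus a function of $J$.}
Sample $(b_1,b_2,b_3)$ from the edge law on $\hat J$. As $g$ is a polymorphism, $g_{b_1},g_{b_2},g_{b_3}$ are never all equal on an edge. Let $L_b$ be the normalised degree-one part of $g_b$, taken to be zero if that part is zero. Lemma \ref{rigid} holds for all sequences, and so holds uniformly when the thresholds are bounded. By (i), (ii) and Step 1 it gives, in probability,
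\begin{equation}\label{sum}
\theta(b_1|J)+\theta(b_2|J)+\theta(b_3|J)\to0,\qquad\|L_{b_1}-L_{b_2}\|\to0 .
\end{equation}
The pair $(b_1,b_2)$ has maximal correlation at most $1/2$. Hence
\[
\Ex_b\|L_b-\Ex_{b'}L_{b'}\|^2\le\Ex\|L_{b_1}-L_{b_2}\|^2=o(1).
\]
Take the form $L$ that Lemma \ref{rigid} supplies for one typical restriction. It has norm $1$ and mesh $o(1)$, involves no coordinate of $\hat J$, and is within $o(1)$ of almost all $L_b$. Thus
\begin{equation}\label{shift}
g(y)=\sgn\big(L(y)+\theta(y_J)\big)\quad\text{with probability }1-o(1).
\end{equation}

\medskip\noindent\emph{Step 3. The function of $J$ is zero.}
Return to the merging law, and put $U=L(y)+L(z)$ and $W=L(y)-L(z)$. By (\ref{zero}), $U=-L(x\circ\pi)$ is a function of $x$. By symmetry $U=2\Ex[L(y)\mid x]$, so
\[
\Var W=4-\Var U\ge4(1-\rho^2).
\]
Given $x$, the variable $W$ is a sum over the fibres of independent symmetric terms, each uniformly $o(1)$. Its conditional variance is a sum of independent non-negative terms, each $o(1)$, with bounded total mean. It therefore equals $\Var W+o(1)$ in probability.

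So $(F,U,W,\theta(y_J),\theta(z_J))$ converges along a subsequence to a tuple, written $(F,U,W,\tau_1,\tau_2)$, in which the three parts $(F,U)$, $W$ and $(\tau_1,\tau_2)$ are independent. Here $W$ is a non-degenerate Gaussian, and $U$ is a centred Gaussian that may be identically zero. By (\ref{F}) and (\ref{shift}), the numbers
\[
F,\qquad\tfrac12(U+W)+\tau_1,\qquad\tfrac12(U-W)+\tau_2
\]
are almost surely neither all positive nor all negative.

Put $\tau=\tau_1+\tau_2$. When $U+\tau\ne0$, there is an interval of values of $W$ for which the last two numbers both have the sign of $U+\tau$. Therefore $F=-\sgn(U+\tau)$ almost surely on the event $U+\tau\ne0$.

Recall that $\tau$ is independent of $(F,U)$. If $U\equiv0$, then $\tau=0$, since $F$ takes both values. Otherwise $\Pr[F=1]=\Pr[U<-t]$ for almost every value $t$ of $\tau$. In either case $\tau$ is constant. Now $\arctan(\tau_1-\tau/2)=-\arctan(\tau_2-\tau/2)$, and $(\tau_1,\tau_2)$ has maximal correlation at most $\rho$. So $\tau_1$ is constant, and by (\ref{sum}) the constant is zero. Then (\ref{shift}) says that $g$ is $o(1)$-linear.
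\end{proof}

\subsection{Linearity implies short lists of outer labels}

We first compare the forms that belong to different frames.

\begin{lem}\label{compare}
Let $C,C'$ be fixed frames, possibly on different sets. Fix a law on $V(C')\times V(C)\times V(C)$ that is symmetric in its last two entries and has the vertex laws as marginals. Sample $(x,y,z)$ from it independently for each $s\in I$. Let $L',L$ be forms for $C',C$ of norm $1$ and mesh $o(1)$. Suppose that $L'(x),L(y),L(z)$ are all positive with probability $o(1)$. Then along a subsequence
\[
\|L(y)+L(z)+\lambda L'(x)\|\to0\quad\text{for some }\lambda\ge0 .
\]
\end{lem}

\begin{proof}
The limiting Gaussian vector is supported on a subspace of $\R^3$ that misses the open positive orthant. By Gordan's theorem, some non-zero $(\alpha,\beta,\gamma)\ge0$ is orthogonal to this subspace. By symmetry we may take $\beta=\gamma$. Then $\beta>0$, since $\|L'\|=1$. Take $\lambda=\alpha/\beta$.
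\end{proof}

The next lemma is the only place where we use that $A$ is not singular. A \emph{corner} of a frame is a tuple $e\in E^K$ obtained by choosing one triangle from each cell. A corner is itself a frame.

\begin{lem}\label{fix}
Suppose that each frame $C$ on $K$ is given a non-zero tuple $\Lambda^C=(\sigma^C_i)_{i\in K}$, where $\sigma_i^C$ is a null vector of $C_i$ with values in $\R^N$. Suppose that the restriction of $\Lambda^C$ to each corner $e$ is a scalar multiple of $\Lambda^e$, possibly zero. Put $S(e)=\{i:\sigma_i^e\ne0\}$. Then there are $c\in E^K$ and $B\subseteq K$, with $|B|\le M+1$, such that $S(e)\subseteq B$ for every $e\in E^K$ that agrees with $c$ on $B$.
\end{lem}

\begin{proof}
Call $e,e'\in E^K$ \emph{adjacent at $j$} if they differ exactly in coordinate $j$ and $e_j\cap e_j'\ne\emptyset$. The \emph{$j$-line} through $e$ consists of the $M$ tuples that agree with $e$ outside $j$. It is connected under adjacency, because $A$ is connected. We make two observations.

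\medskip\noindent(1) \emph{Let $e,e'$ be adjacent at $j$, let $p\in e_j\cap e'_j$, and let $i\in S(e)\setminus\{j\}$. Then either $S(e')=\{j\}$, or a non-zero multiple of $\Lambda^{e'}$ agrees with $\Lambda^e$ in all coordinates other than $j$, and at the vertex $p$ in coordinate $j$.}

Indeed, take the frame that has the bowtie $(e_j,e_j',p)$ at $j$ and agrees with $e$ elsewhere. Its tuple restricts to $\lambda\Lambda^e$ and $\lambda'\Lambda^{e'}$, where $\lambda,\lambda'$ are not both zero. From $\lambda\sigma_i^e=\lambda'\sigma_i^{e'}$ we get $\lambda'\ne0$. The two alternatives are $\lambda=0$ and $\lambda\ne0$.

\medskip\noindent(2) \emph{Let $C$ have exactly two bowties, neither of them at $i$. If $i\in S(e)$ for three corners $e$ of $C$, then the same holds for the fourth.}

Indeed, if $\sigma_i^C=0$, then $\Lambda^C$ restricts to zero on those three corners. They cover all vertices of all the cells, so $\Lambda^C=0$, which is false. Hence $\sigma_i^C\ne0$, and this component is also a multiple of the $i$th component at the fourth corner.

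\medskip
For $c\in E^K$, let $B_0(c)$ be the set of $j$ such that the $j$-line through $c$ contains some $e$ with $S(e)=\{j\}$. For uniformly random $c$,
\[
\Ex|B_0(c)|\le\sum_jM\Pr\big[S(c)=\{j\}\big]\le M .
\]
Fix $c$ with $|B_0(c)|\le M$. Choose $i\in S(c)$ and put $B=B_0(c)\cup\{i\}$.

For $j\notin B$, observation (1) shows that $i\in S(e)$ on the whole $j$-line through $c$. Now let $e$ be any tuple that agrees with $c$ on $B$. For each $j\notin B$ choose a path of meeting edges from $c_j$ to $e_j$. The product of these paths is a grid, and $i$ belongs to $S(\cdot)$ along its axes. A grid point off the axes is the fourth corner of a square whose other corners are closer to $c$. By (2) and induction, $i\in S(e)$.

Finally, fix such an $e$ and an index $j\notin B$. Every point of the $j$-line through $e$ agrees with $c$ on $B$, so has a non-zero $i$th component. By (1) these components are proportional, and we rescale the tuples to make them equal. By (1) again, the $j$th components then agree wherever two edges of $A$ meet. Together they define a null vector of $A$ with values in $\R^N$. It must be zero, so $j\notin S(e)$.
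\end{proof}

We now transfer this to polymorphisms. The resulting lists play the role of the fixing sets in \cite{BG21,GS}. Call a polymorphism $g$ on $V^{K\times I}$ \emph{$\varepsilon$-good} if $g_C$ is $\varepsilon$-linear for every frame $C$ on $K$, and fix a form $L_C$ witnessing this for each $C$. For $B\subseteq K$, let $L[B]$ be the sum of the terms of $L$ with $i\in B$. The map $L\mapsto L[B]$ is an orthogonal projection.

\begin{lem}\label{lists}
Fix $K$ and $K'$. For all sufficiently small $\varepsilon>0$, independently of $I$, each $\varepsilon$-good polymorphism $g$ on $V^{K\times I}$ or $V^{K'\times I}$ can be given a list $B_g$ of at most $M+1$ elements of $K$ or $K'$, respectively, so that the following holds. If $g$ and $f$ are $\varepsilon$-good and compatible along a $2$-to-$1$ map $\pi:K\to K'$ that is injective on $B_g$, then $\pi(B_g)\cap B_f\ne\emptyset$.
\end{lem}

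\begin{proof}
We claim that for small $\varepsilon$ there are $B_g$ and $c_g\in E^K$, with $|B_g|\le M+1$, such that
\begin{equation}\label{conc}
\|L_e[K\setminus B_g]\|\le0.1\quad\text{whenever $e\in E^K$ agrees with $c_g$ on $B_g$.}
\end{equation}
The same argument will apply to $K'$. Suppose that there are counterexamples with $\varepsilon\to0$. For each $C,i,a$, collect the coefficients of $L_C$ into the vector $(\sigma_{i,s}(a))_{s\in I}\in\R^I$. There are boundedly many such vectors, all of bounded length. After applying isometries we may assume that they lie in a fixed $\R^N$ and converge. The limits are non-zero tuples $\Lambda^C$ of null vectors. We check that they satisfy the hypothesis of Lemma \ref{fix}.

Given a bowtie $(e,e',p)$, sample an edge $(x,y,z)$ of it as follows. Put $p$ in a uniformly random position, choose one of the two triangles, and put its other vertices in the other positions in random order. There are two useful rules for the choice.
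\begin{itemize}
\item Choose $e$ with probability $1/3$ if $x=p$, and always otherwise. Then $x$ is uniform on $e$.
\item Choose $e$ always if $x=p$, and with probability $1/3$ otherwise. Then $x$ has the vertex law of $(e',e,p)$.
\end{itemize}
Under both rules, $y$ and $z$ have the vertex law of $(e,e',p)$.

Let $C'$ be obtained from $C$ by replacing one bowtie $(e,e',p)$ by $e$ or by $(e',e,p)$. Use the corresponding rule in that cell and the edge law in the others. Since $g$ is a polymorphism, Lemma \ref{compare} applies. With (\ref{zero}) it gives $\|L_C(x)-\lambda L_{C'}(x)\|\to0$. The terms for different $(i,s)$ are orthogonal, so $\Lambda^C$ restricts to $\lambda\Lambda^{C'}$. Every corner of $C$ is reached by a sequence of such replacements. Thus Lemma \ref{fix} applies, and its conclusion gives (\ref{conc}) for all late members of the sequence. This proves the claim.

Now let $g,f,\pi$ be as in the statement, and suppose that $\pi(B_g)\cap B_f=\emptyset$. Since $\pi$ is injective on $B_g$, there is $e\in E^{K'}$ that agrees with $c_f$ on $B_f$ and for which $e\circ\pi$ agrees with $c_g$ on $B_g$. Let $L'$ be the form of $f$ at $e$, and $L$ the form of $g$ at $e\circ\pi$.

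Use the merging law of the triangle $e_t$ on the fibre over each $t\in K'$. There are only finitely many choices of $\pi$ and $e$. So for small $\varepsilon$, compatibility, Lemma \ref{compare} and (\ref{zero}) give a number $\lambda$ with
\[
\|L(x\circ\pi)-\lambda L'(x)\|\le0.1 .
\]
Since $\|L(x\circ\pi)\|\le\sqrt2$, we have $|\lambda|<2$. Project onto the coordinates $\pi(B_g)$. By (\ref{conc}), the projection of $\lambda L'$ has norm at most $0.2$. The projection of $L(x\circ\pi)$ consists of the terms from $B_g$ and those from their partners under $\pi$, which lie outside $B_g$. Its norm is at least $\sqrt{0.99}-0.1>0.8$. This is a contradiction.
\end{proof}

\subsection{$2$-colourability implies satisfiability}\label{sound}

We choose the constants in the following order.
\begin{enumerate}
\item The outer game is $4(M+1)^2$-smooth, and has value at most $1/(5(M+1)^2)$ when the formula is unsatisfiable. This fixes its label sets $K$ and $K'$. Let $n_0$ be the number of frames on $K$, which is at least the number on $K'$.
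\item Take $\varepsilon$ from Lemma \ref{lists}. Then take $\kappa$ from Lemma \ref{linear}, small enough for every frame on $K$ or $K'$.
\item Take $D$ as in the next paragraph.
\item The inner game is $m$-smooth, and has value at most $\delta$ when the formula is unsatisfiable, where
\begin{equation}\label{params}
\frac{D^2}{m}+\frac{4D\,2^D}{\kappa m}+\frac{\delta D^2}{\kappa}\le\frac1{4n_0}.
\end{equation}
\end{enumerate}

There is a constant $D$, independent of $I$, such that every $g:V(C)^I\to\{\pm1\}$ has a set $J$ of at most $D$ coordinates with
\begin{equation}\label{reg}
\Ex_{a\in V(C)^J}\max_s\Inf_s(g_a)\le\kappa/4 .
\end{equation}
This is the regularity argument of Jones \cite{Jones}. The potential $\Ex_a\Stab(g_a)=\sum_S2^{-|S\setminus J|}\|g_S\|^2$ lies in $[0,1]$ and increases with $J$. If (\ref{reg}) fails, add to $J$ a most influential coordinate of each $g_a$. The potential rises by more than $\kappa/4$, so there are at most $4/\kappa$ rounds.

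Suppose now that the formula is unsatisfiable and that $X$ has a $2$-colouring.

\medskip\noindent\emph{The inner game.}
Fix an outer question $w$ and a frame $C$ on $K(w)$. For each left inner question $u$, choose a set $J=J(u)$ satisfying (\ref{reg}) for $g=g^{w,u}_C$. For each right inner question $v$, let $Z(v)$ be the set of $t$ with $\Inf_t(g_C^{w,v})>\kappa/D$. Then $|Z(v)|\le D/\kappa$.

Take a random inner constraint $(u,v,\pi)$, and put $J'=\pi^{-1}(\pi(J))\setminus J$. Consider three bad events.
\begin{itemize}
\item The map $\pi$ is not injective on $J$. By smoothness this has probability at most $D^2/m$.
\item The number $\eta=2^D\,\Ex_a\sum_{s\in J'}\Inf_s(g_a)$ exceeds $\kappa/4$. Given $u$, each $s$ lies in $J'$ with probability at most $D/m$. By Markov's inequality the event has probability at most $4D2^D/(\kappa m)$.
\item The set $\pi(J)$ meets $Z(v)$. Labelling the questions at random from $J(u)$ and $Z(v)$ shows that this has probability at most $\delta D^2/\kappa$.
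\end{itemize}
Suppose that none occurs. Then (iii) of Lemma \ref{linear} holds for $f=g_C^{w,v}$. Write $b=(a,a')$ with $a\in V(C)^J$ and $a'\in V(C)^{J'}$, and put $\bar g_a=\Ex_{a'}g_{a,a'}$. We have
\[
\Ex_b\Stab(g_b-\bar g_a)=\Ex_a\sum_{S\cap J'\ne\emptyset}2^{-|S\setminus J'|}\|(g_a)_S\|^2\le\eta\le\kappa/4 .
\]
Since $(\Ex h)^2\le\Stab(h)$, this gives (ii). Also
\[
\Inf_s(g_b)\le2\Inf_s(\bar g_a)+2\Stab(g_b-\bar g_a),\qquad\Inf_s(\bar g_a)\le\Inf_s(g_a),
\]
so (\ref{reg}) gives (i). Hence $g^{w,u}_C$ is $\varepsilon$-linear. By (\ref{params}), this conclusion fails with probability at most $1/(4n_0)$ over $u$. Taking a union over the frames, $g^{w,u}$ is $\varepsilon$-good with probability at least $3/4$.

\medskip\noindent\emph{The outer game.}
By averaging, there is one $u$ such that both $g^{w,u}$ and $g^{w',u}$ are $\varepsilon$-good for at least half of the outer constraints $(w,w',\pi)$. Fix this $u$. Give each outer question $w$ for which $g^{w,u}$ is $\varepsilon$-good its list from Lemma \ref{lists}.

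By smoothness, $\pi$ fails to be injective on the list of $w$ for at most a quarter of the constraints. So for at least a quarter of them, the image of the left list meets the right list. Labelling at random from the lists satisfies, in expectation, a fraction at least $1/(4(M+1)^2)$ of the constraints. This contradicts the choice of the outer game.

Thus $X$ is not $2$-colourable when the formula is unsatisfiable. Together with Section \ref{complete}, this proves Theorem \ref{main}. \qed

\subsection{An example, and promises with repeated entries}

For even $n\ge8$, let $A$ have vertex set $\mathbb Z_n$ and edges $\{i,i+1,i+3\}$. Parity gives a $2$-colouring. The circulant incidence matrix is invertible, since $1+\zeta+\zeta^3$ has no root on the unit circle. So this promise leaves the problem NP-hard. Any two edges of $A$ share at most one vertex, and hence no non-empty symmetric reconfigurable relation maps to $A$.

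Theorem \ref{main} also holds when $A$ is an arbitrary symmetric ternary relation with a homomorphism to NAE, with repeated entries counted with multiplicity in the definition of a null vector. Lemma \ref{easy} is unchanged. For hardness, take a non-singular induced substructure and replace each element by four clones. Take as edges all triples of distinct clones that lie over a triple of the relation. Each element lies in some triple, so any two of its clones form edges with the same two other clones. A null vector is therefore constant on the clones of each element, and so is zero. The resulting hypergraph maps to $A$, and Theorem \ref{main}(b) applies to it.

\section{NP-Hardness of Triangle-Free Cut}

The classification passes to graphs. Its hardness half again uses Fact \ref{games}.

\begin{thm}\label{cut}
Let $H$ be a graph that has a triangle-free cut. If $\mathcal T(H)$ is hereditarily singular, the $H$-colourable Triangle-Free Cut search problem can be solved in polynomial time. Otherwise it is NP-hard to distinguish $H$-colourable graphs from graphs with no triangle-free cut.

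In particular, the search problems for $k$-colourable Triangle-Free Cut and $k$-colourable Monotone NAE-3SAT can be solved in polynomial time for $k=3$, and are NP-hard for $k=4$.
\end{thm}

\begin{proof}
An $H$-colouring of a graph $G$ is a $\mathcal T(H)$-colouring of $\mathcal T(G)$, so the first statement follows from Lemma \ref{easy}.

For the second, apply Theorem \ref{main}(b) with $A=\mathcal T(H)$. Given $X$, let $G$ join two vertices whenever they lie in a common edge of $X$. A $\mathcal T(H)$-colouring of $X$ is an $H$-colouring of $G$, and a triangle-free cut of $G$ is a $2$-colouring of $X$.

Finally, the graph of a formula is $k$-colourable exactly when its hypergraph is $\mathcal T(K_k)$-colourable. A single edge is hereditarily singular. In $\mathcal T(K_4)$, comparing two edges shows that a null vector is constant, and therefore zero.
\end{proof}

\section{Conclusion}

We have shown, by a reduction from $2$-to-$1$ games with perfect completeness, that a finite symmetric promise either lets repeated Gaussian elimination solve Monotone NAE-3SAT or leaves it NP-hard. Which case holds can be tested in polynomial time. The proof uses both the two output colours and the three variables per clause, since these make not-all-equal a condition on pairwise correlations. With three colours the criterion must change, because equations $x+y+z=1$ modulo $3$ become useful. It remains to classify the useful promises for more colours, for longer clauses, and for relations that are not symmetric.

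\end{document}
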